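# The Panel Information Matrix Test with Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The panel information matrix (PIM) test of Schumann (2026) is valid in models with individual effects when $n/T^2\to0$. Its theory excludes time effects, although all three of its applications contain them. We study what time effects do to the test. When they are profiled out of a static or dynamic single-index model, the chi-square limit holds for $n^{1/2}\ll T\ll n^{3/2}$, and neither bound can be relaxed. The upper bound arises because estimated time effects bias each individual's score differently, which the test reads as slope heterogeneity. An explicit correction extends validity to $T=O(n^{2-\eta})$ for every $\eta>0$. When time dummies are instead counted among the common parameters, as in those applications, the test can fail completely. In logit and probit models whose true index is constant over time, its size tends to zero if $n/T^2$ stays below $1/2$ and to one if it stays above $1/2$.

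## 1 Introduction

The information matrix test of White (1982) compares the outer product of the scores with the Hessian. Schumann (2026) applies it to the individual contributions to a fixed-effects profile likelihood. He shows that incidental parameters shift the scaled indicator by only $O(\sqrt n/T)$, so the test remains valid in panels that are too short for Wald inference. His Assumption A.1(ii) rules out time effects. Yet each of his three applications includes year effects, as most applied panel models do. Does the robustness survive them?

The answer depends on how they enter the test. One may profile them out together with the individual effects and test the information equality for the slopes. We show that the bias of the scaled indicator is then
$$\frac{\sqrt n}{T}\,\kappa+\frac{T}{n^{3/2}}\,\Gamma,$$
where $\kappa$ is bounded and $\Gamma$ is an explicit positive semidefinite matrix. The first term is of the kind found by Schumann. The second is not its mirror image. It is a sum of *squared* score biases, and it grows with $T$. The test is therefore valid throughout the rectangular regime, but a panel can be too long for it.

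Alternatively, one may treat the time dummies as common parameters and test all entries of the information matrix. There are then about $T^2/2$ indicators, so the test needs $n$ to exceed about $T^2/2$ before it can reject at all. We show that, in logit and probit models with irrelevant regressors and dummies, it rejects with probability tending to one as soon as this threshold is passed.

The closest work besides Schumann (2026) is Fernández-Val and Weidner (2016), who derive the bias of the slope estimator in nonlinear two-way models when $n/T$ converges to a positive constant. We use their two-way projection of the regressors. Both boundaries above lie outside their regime, and the test requires the bias of each individual's score as well as the average. We therefore derive an expansion that holds from $T\asymp n^{1/2}$ almost up to $T\asymp n^2$. Juodis and Reese (2022) show that estimated time effects make the CD test for cross-sectional dependence diverge in linear models. In the linear model our $\Gamma$ is zero. The interpretation of information matrix tests as heterogeneity tests is due to Chesher (1984), and the poor finite-sample size of outer-product versions is documented by Chesher and Spady (1991). We know of no earlier asymptotic theory for the PIM test with time effects.

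Section 2 sets up the model. Sections 3 and 4 treat the two versions of the test, and Section 5 concludes. Assumptions, intermediate results, proofs and an example are in Appendices A–D.

## 2 Profile likelihoods with individual and time effects

Given current and past regressors and past outcomes, $Y_{it}$ has log-density $\ell(\cdot,\pi_{it})$, where
$$\pi_{it}=X_{it}'\theta_0+\alpha_{i0}+\gamma_{t0},\qquad \theta_0\in\mathbb R^p .$$
The regressors may include lagged outcomes. Primes on $\ell$ denote derivatives in the index. At $(Y_{it},\pi_{it})$, put
$$e_{it}=\ell',\qquad \omega_{it}=-\ell'',\qquad \tau_{it}=\ell''',\qquad w_{it}=E\omega_{it},\qquad \bar w_t=\frac1n\sum_iw_{it}.$$

An $n\times T$ array is *additive* if it has the form $a_i+g_t$. For an array $f$, let $Kf$ be the additive array for which $f-w\,Kf$ has zero row and column sums. It is the $w$-weighted two-way least squares fit of $f/w$. Products of arrays are entrywise. Define
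$$\tilde X=X-K(E[\omega X]),\qquad Z_i=\frac1{\sqrt T}\sum_te_{it}\tilde X_{it},\qquad \mathcal I_i=\frac1T\sum_tE[\omega_{it}\tilde X_{it}\tilde X_{it}'].$$
Thus $Z_i$ is individual $i$'s efficient score, and $\mathcal I_i$ is its variance.

Hats denote evaluation at the joint maximum likelihood estimator of $(\theta,\alpha,\gamma)$. Let $\hat K$ be $K$ with weights $\hat\omega$, and set
$$\hat X=X-\hat K(\hat\omega X),\qquad \hat Z_i=\frac1{\sqrt T}\sum_t\hat e_{it}\hat X_{it},\qquad \hat{\mathcal I}_i=\frac1T\sum_t\hat\omega_{it}\hat X_{it}\hat X_{it}'.$$
Up to scale, $\hat Z_i$ is the gradient of individual $i$'s contribution to the two-way profile likelihood, and the $\hat{\mathcal I}_i$ sum to minus the profile Hessian.

The part of the bias of $\hat Z_i$ that is due to the time effects will turn out to be $(\sqrt T/n)\mu_i$. To define $\mu_i$, let
$$\lambda_{it}=\frac{E[\tfrac12\tau_{it}-e_{it}\omega_{it}]}{\bar w_t},\qquad P_t=\frac1n\sum_iE[e_{it}\omega_{it}\tilde X_{it}],$$
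$$b_i=\frac1T\sum_t\left\{\frac{E[(\tfrac12\tau_{it}-2e_{it}\omega_{it})\tilde X_{it}]}{\bar w_t}+\frac{w_{it}P_t}{\bar w_t^2}-E[\omega_{it}\tilde X_{it}]\,(K\lambda)_{it}\right\}.$$
With $\bar b$ and $\bar{\mathcal I}$ the averages over $i$, put
$$\mu_i=b_i-\mathcal I_i\bar{\mathcal I}^{-1}\bar b,\qquad \Gamma=\frac1n\sum_i\mu_i\mu_i'. \tag{2.1}$$
Here $\bar{\mathcal I}^{-1}\bar b/n$ is the time-effect bias of $\hat\theta$ found by Fernández-Val and Weidner (2016). The estimator $\hat\Gamma$ is obtained by dropping the expectations in these formulas and using $\hat e,\hat\omega,\hat\tau,\hat X,\hat K$.

## 3 The IM test with profiled time effects

Let $\hat D_i=\hat Z_i\hat Z_i'-\hat{\mathcal I}_i$, $\hat D=n^{-1}\sum_i\hat D_i$ and $q=p(p+1)/2$. The PIM statistic is
$$\mathcal W=n\,(\operatorname{vech}\hat D)'\hat V^{-1}\operatorname{vech}\hat D,\qquad \hat V=\frac1n\sum_i(\operatorname{vech}\hat D_i)(\operatorname{vech}\hat D_i)'.$$
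It uses two derivatives of $\ell$. The corrected statistic $\mathcal W^c$ replaces $\hat D$ by $\hat D-(T/n^2)\hat\Gamma$ and keeps $\hat V$.

Throughout this section $n=O(T^2)$ and $T=O(n^{2-\eta})$ for some $\eta>0$ (Assumption A.4).

**Lemma 3.1.** *Let Assumptions A.1–A.4 hold. There is a bounded sequence of nonrandom matrices $\kappa$ such that*
$$\sqrt n\,\hat D=\frac1{\sqrt n}\sum_i(Z_iZ_i'-\mathcal I_i)+\frac{\sqrt n}{T}\kappa+\frac{T}{n^{3/2}}\Gamma+o_p(1).$$

Let $V$ be the average over $i$ of the variance of $\operatorname{vech}(N_iN_i')$, where $N_i\sim\mathrm N(0,\mathcal I_i)$.

**Lemma 3.2.** *Under the same assumptions, the eigenvalues of $V$ are bounded away from zero and infinity, $\hat V=V+o_p(1)$, and $Tn^{-3/2}(\hat\Gamma-\Gamma)=o_p(1)$.*

**Theorem 3.1.** *Let Assumptions A.1–A.4 hold.*

1. *If $n/T^2\to0$ and $T^2/n^3\to0$, then $\mathcal W\overset d\to\chi^2_q$.*
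2. *More generally, if $T=O(n^{3/2})$, the Kolmogorov distance between $\mathcal W$ and $\chi^2_q(v'V^{-1}v)$ tends to zero, where $v=\operatorname{vech}(\sqrt n\,\kappa/T+Tn^{-3/2}\Gamma)$.*
3. *If $T^2/n^3\to\infty$ and $\liminf\operatorname{tr}\Gamma>0$, then $\mathcal W\overset p\to\infty$.*
4. *If $n/T^2\to0$, then $\mathcal W^c\overset d\to\chi^2_q$.*

Appendix D gives logit designs in which $\kappa$ and $\Gamma$, respectively, stay away from zero. Hence neither condition in part 1 can be weakened to boundedness.

**Remark 3.1.** The exponent $3/2$ has a simple origin. Each estimated time effect biases a period's score by $O(1/n)$. These biases accumulate to $O(\sqrt T/n)$ in $\hat Z_i$. Squaring gives $T/n^2$, while the average indicator has standard error of order $n^{-1/2}$.

**Remark 3.2.** By (2.1), $\Gamma=0$ exactly when the apparent slope shift $\mathcal I_i^{-1}b_i$ is the same for all individuals. A common shift is absorbed by $\hat\theta$, and the test detects the remainder. In the Gaussian linear model with known variance and in the Poisson model, $b_i=0$. For the Poisson model this follows from $\tau=-\omega$ and $(K\lambda)_{it}=-1/(2\bar w_t)$.

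## 4 Time dummies as common parameters

Now profile out only the individual effects, and take $(\theta,\gamma)$ as the common parameter, with $\sum_t\gamma_t=0$. There are $q_T=(p+T-1)(p+T)/2$ indicators. Let $\mathcal W^d$ be the resulting statistic of Schumann (2026), computed with a generalized inverse if necessary. It is the explained sum of squares in the regression of a vector of ones on the individual indicators. In particular, $\mathcal W^d\le n$. In binary models, individuals whose outcome never changes have zero indicators, and dropping them does not alter $\mathcal W^d$.

**Theorem 4.1.** *Consider the logit or probit model with nonrandom regressors, or with none. Let Assumptions A.1–A.3 hold with $\theta_0=0$ and $\gamma_{t0}=0$ for all $t$. Compare $\mathcal W^d$ with the $\chi^2_{q_T}$ critical value at any fixed level in $(0,1)$, and let $T\to\infty$.*

1. *If $\limsup n/T^2<1/2$, the rejection probability is eventually zero.*
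2. *If $\liminf n/T^2>1/2$, the rejection probability tends to one. Indeed, for some $c>0$,*
$$\Pr(\mathcal W^d\ge q_T+cn)\to1.$$

The data in this theorem are stationary, and the model is correctly specified. No upper bound on $n$ is needed.

**Remark 4.1.** The excess is of order $n$, against $n/T^2$ without dummies. The reason is that the sample variance of a binary series is a function of its mean, the fact that also makes Pearson's statistic degenerate for binary data (McCullagh and Nelder, 1989). In a logit whose fitted index is constant over time, the trace of the time block of individual $i$'s unscaled indicator is exactly $\bar Y_i(1-\bar Y_i)$. This is positive for every individual whose outcome changes. For $T=8$ it lies between $7/64$ and $16/64$. Kantorovich's inequality then forces $\mathcal W^d$ above $0.84$ times the number of such individuals.

**Remark 4.2.** The applications in Schumann (2026) display both patterns. In the export hold-out sample, 32 plants contribute to 91 indicators and the statistic is exactly $32.000$, so the chi-square test could not have rejected. In the union probit, with $T=8$, one covariate and year dummies, the statistic is $194.3=0.79\,n$. The bootstrap critical value is $191.8$, against a chi-square value of $51.0$. That design is not covered by Theorem 4.1, but the magnitudes agree with it.

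## 5 Conclusion

The PIM test tolerates time effects when they are profiled out. It then needs no correction for $n^{1/2}\ll T\ll n^{3/2}$, and a plug-in correction covers panels almost as long as $n^2$. Including the dummies among the tested parameters can instead produce a test of asymptotic size zero or one.

These results concern asymptotic size, and we report no simulations. We have not determined the behavior of $\mathcal W^d$ when the true index varies over time, or the validity of the bootstrap for either version.

## Appendix A. Assumptions

Constants $c,C>0$ do not depend on $i,t,n,T$ and may change from line to line. The dimension $p$ is fixed.

**Assumption A.1 (Sampling).** The effects are nonrandom. The effects and regressors are uniformly bounded. The sequences $(Y_{it},X_{it})_t$ are independent across $i$. Each is strongly mixing, with coefficient at most $Ce^{-cm}$ at lag $m$.

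**Assumption A.2 (Likelihood).** The function $\ell(y,\cdot)$ is four times continuously differentiable. On each compact set of index values, uniformly in $y$, we have $c\le-\ell''\le C$ and $|\ell'''|+|\ell''''|\le C$. Every moment of $e_{it}$ is uniformly bounded. Given current and past regressors and past outcomes, $e_{it}$ and $e_{it}^2-\omega_{it}$ have mean zero.

**Assumption A.3 (Information).** $\mathcal I_i\succeq cI_p$ for all $i$.

**Assumption A.4 (Rates).** $n\to\infty$, $n=O(T^2)$, and $T=O(n^{2-\eta})$ for some $\eta>0$.

Assumption A.2 holds in logit, probit and Poisson models. Binary models with a lagged outcome and nonrandom covariates satisfy the mixing condition, because their transition probabilities are bounded away from zero. Stationarity is not required.

## Appendix B. Intermediate results

Assumptions A.1–A.4 hold throughout this appendix. Put
$$\sigma=T^{-1/2},\qquad \epsilon=n^{-1/2},\qquad \nu=\sigma+\epsilon,\qquad \varsigma=\sigma+\epsilon^2/\sigma .$$
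By Assumption A.4, $\varsigma$ is at most a negative power of $n$, and
$$\nu^2\lesssim\min(\sigma,\epsilon),\qquad \nu^3\lesssim\sigma\epsilon,\qquad \nu^2\lesssim\sigma\varsigma,\qquad \nu\lesssim\varsigma. \tag{B.1}$$

We write $U=O_*(b)$ if $\|U\|_{L^k}\le C_kb$ for every $k$. We write $U\prec b$, or $U=O_\prec(b)$, if $\Pr(|U|>n^\xi b)=O(n^{-k})$ for all $\xi,k>0$. Both are uniform in suppressed indices. The first implies the second, and the second is preserved under maxima over $i$ and $t$.

The row, column and overall means of an array are $\mathsf R_if$, $\mathsf C_tf$ and $\mathsf Mf$. We set $f^\circ=f-Ef$. An array is *local* if $f_{it}=O_*(1)$ is a function of $(Y_{it},X_{it})$. Fix a unit vector $d\in\mathbb R^p$, and put $x=d'\tilde X$ and $z_i=d'Z_i$. Note that $E[\omega x]$ has zero row and column sums.

**Lemma B.1.** *If $\phi$ is additive and $c\le v_{it}\le C$, then*
$$\|\phi\|_\infty\lesssim\max_{i,t}\big(|\mathsf R_i(v\phi)|+|\mathsf C_t(v\phi)|\big).$$
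*In particular, $\|Kf\|_\infty\lesssim\|f\|_\infty$, so $\tilde X$ and $b_i$ are bounded. Also, for any array $f$,*
$$|\mathsf M(f\phi)|\le2\|\phi\|_\infty\max_{i,t}(|\mathsf R_if|+|\mathsf C_tf|).$$

*Proof.* Write $\phi_{it}=a_i+g_t$, and let $B$ bound its $v$-weighted row and column means. Then $a_i$ is within $B$ of $-\sum_tp_{it}g_t$, for probability weights $p_{it}\ge c/T$. Hence the oscillations satisfy $\operatorname{osc}a\le(1-c)\operatorname{osc}g+2B$. The same holds with $a$ and $g$ exchanged. Both oscillations are therefore $O(B)$, and $\|\phi\|_\infty\le B+\operatorname{osc}g$. For the last claim take $a_i=\phi_{i1}$ and $g_t=\phi_{1t}-\phi_{11}$. ∎

**Lemma B.2.** *Let $f,h,\psi$ be local.*

1. *If $U_i=O_*(b)$ depends only on individual $i$, then $n^{-1}\sum_iU_i^\circ=O_*(\epsilon b)$.*
2. *$\mathsf R_if^\circ=O_*(\sigma)$. If $U_t=O_*(b)$ depends only on the cross-section at time $t$, then $T^{-1}\sum_tU_t^\circ\prec\sigma b$.*
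3. *$\operatorname{cov}(\psi_{it},\mathsf R_if)=O(\sigma^2)$ and $\operatorname{cov}(\psi_{it},\mathsf R_if^\circ\,\mathsf R_ih^\circ)=O(\sigma^4)$. The same holds with $(\mathsf C_t,\epsilon)$ in place of $(\mathsf R_i,\sigma)$.*
4. *$\operatorname{var}(\sum_tv_tf_{it})\lesssim\sum_tv_t^2$ for constants $v_t$. The fourth cumulants of $Z_i$ are $O(\sigma^2)$.*

*Proof.* Part 1 is the Marcinkiewicz–Zygmund inequality.

Rosenthal's inequality for mixing sequences (Doukhan, 1994, Section 1.4) bounds the $L^k$ norm of a centered sum of $T$ geometrically mixing $O_*(1)$ variables by $C_k\sqrt T$. This gives the first claim of part 2. The sequence of cross-sections has mixing coefficients at most $Cne^{-cm}$, because these coefficients are subadditive over independent sequences (Bradley, 2005, Theorem 5.1). Splitting the periods into residue classes modulo $\lceil\log^2n\rceil$ and applying the same inequality gives the second claim.

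By the covariance inequality for mixing sequences, a joint cumulant of order at most four is exponentially small in the largest gap between its time indices. With one index fixed, these cumulants are therefore summable, as in Lemma B.1 of Schumann (2026). This proves parts 3 and 4 for rows. For columns, use independence. ∎

Define the first-order errors
$$a_i=\frac{\mathsf R_ie}{\mathsf R_iw},\qquad g_t=\frac{\mathsf C_te}{\bar w_t},\qquad r_t=\frac{\mathsf C_t(\omega x)-Q_tg_t}{\bar w_t},\qquad\text{where } Q_t=\mathsf C_t(E[\tau x]).$$
Both $g_t$ and $r_t$ are column means of centered local arrays. Next, let
$$f^\alpha=-\omega a+\tfrac12\tau a^2,\quad f^\gamma=-\omega g+\tfrac12\tau g^2,\quad a_i^{(2)}=\frac{\mathsf R_i(e+f^\alpha)^\circ}{\mathsf R_iw},\quad g_t^{(2)}=\frac{\mathsf C_t(e+f^\gamma)^\circ}{\bar w_t}.$$
Here $f^\alpha_{it}$ and $a_i^{(2)}$ depend only on individual $i$, while $f^\gamma_{it}$ and $g_t^{(2)}$ depend only on period $t$. We have
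$$\mathsf C_t(e+f^\gamma)=-g_t\mathsf C_t\omega^\circ+\tfrac12g_t^2\,\mathsf C_t(E\tau)+O_*(\epsilon^3).$$
Hence Lemma B.2 gives, for local $\psi$,
$$g_t^{(2)}=O_*(\epsilon^2),\qquad E[\psi_{it}g_t^{(2)}]=O(\epsilon^3),\qquad \mathsf R_i(\psi g^{(2)})\prec\nu^3,\qquad \mathsf R_i(\psi g),\ \mathsf R_i(\psi r)\prec\nu^2. \tag{B.2}$$
The transposed statements hold for $a^{(2)}$ and $a$. Finally, put
$$\delta^\alpha=T\bar{\mathcal I}^{-1}\mathsf M(E[\tilde Xf^\alpha]),\qquad g_t^\alpha=T(KEf^\alpha)_{1t},\qquad \delta^\gamma=\bar{\mathcal I}^{-1}\bar b,\qquad g_t^\gamma=(K\lambda)_{1t}.$$
These are nonrandom, and they are bounded by Lemmas B.1 and B.2(3).

**Lemma B.3.** *We have $\hat\pi_{it}-\pi_{it}=a_i+g_t+O_\prec(\nu^2)$ and $\hat X-\tilde X\prec\nu$. Up to terms constant in $t$, $\hat\pi_{it}-\pi_{it}$ equals $o_{it}=\tilde X_{it}'\hat\delta+\hat g_t$ and $d'\hat X_{it}$ equals $x_{it}-\hat r_t$, where*
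$$\begin{aligned}\hat\delta&=\sigma^2\delta^\alpha+\epsilon^2\delta^\gamma+O_\prec(\sigma\epsilon),\\ \hat g_t&=g_t+g_t^{(2)}+\sigma^2g_t^\alpha+\epsilon^2g_t^\gamma+O_\prec(\sigma\epsilon),\\ \hat r_t&=r_t+O_\prec(\nu^2).\end{aligned}$$

*Proof.* *Stability.* Continue $u\mapsto\ell(Y_{it},\pi_{it}+u)$ quadratically outside $[-1,1]$. Let $\hat u$ maximize the resulting strongly concave criterion over the space $\mathcal E$ of arrays $\tilde X'\delta+\phi$ with $\phi$ additive.

Take $u^*\in\mathcal E$ with score array $f$. Call
$$B=\max_{i,t}\{|\mathsf R_if|,|\mathsf C_tf|,|\mathsf M(\tilde Xf)|\}$$
its defect, and write $v=\hat u-u^*=\tilde X'\delta+\phi$. By the mean value theorem, $f-\tilde\omega v\perp\mathcal E$ for some weights $c\le\tilde\omega\le C$. Lemma B.1 gives $\|\phi\|_\infty\lesssim B+|\delta|$. It also gives
$$\mathsf M(\omega v^2)\lesssim\mathsf M(fv)\lesssim B(B+|\delta|).$$
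The row and column means of $\omega\tilde X$ are $O_\prec(\nu)$, and $\mathsf M(\omega\tilde X\tilde X')=\bar{\mathcal I}+O_\prec(\nu)$. So
$$\mathsf M(\omega v^2)\ge c|\delta|^2-O_\prec(\nu)|\delta|(B+|\delta|).$$
It follows that $|\delta|+\|\phi\|_\infty\lesssim B$, outside an event of probability $O(n^{-k})$ for every $k$. Taking $u^*=0$ shows that $\hat u\prec\nu$. By concavity, $\hat u=\hat\pi-\pi$ outside such an event.

*An approximate solution.* Let $f^*=f^\alpha+f^\gamma$, and take $u^*=a+g+v^*$ with
$$v^*=\tilde X'\delta^*+KEf^*+a^{(2)}+g^{(2)},\qquad \delta^*=\bar{\mathcal I}^{-1}\mathsf M(E[\tilde Xf^*]).$$
Then $v^*\prec\nu^2$. By (B.1) and $\tau ag\prec\sigma\epsilon$, the score at $u^*$ is $e+f^*-\omega v^*+O_\prec(\sigma\epsilon)$.

Lemma B.2(1) gives $\mathsf C_t(f^\alpha)^\circ\prec\sigma\epsilon$, so
$$\mathsf C_t(e+f^*)=\bar w_tg_t^{(2)}+\mathsf C_t(Ef^*)+O_\prec(\sigma\epsilon).$$
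The four terms of $\mathsf C_t(\omega v^*)$ are, up to $O_\prec(\nu^3)$, equal to $0$, $\mathsf C_t(Ef^*)$, $0$ and $\bar w_tg_t^{(2)}$. Thus the column means of the score are $O_\prec(\sigma\epsilon)$. The row means are treated in the same way, using Lemma B.2(2). Both $\mathsf M(\tilde X(e+f^*))$ and $\mathsf M(\tilde X\omega v^*)$ equal $\bar{\mathcal I}\delta^*+O_\prec(\sigma\epsilon)$, by Lemmas B.2 and B.1. The defect is therefore $O_\prec(\sigma\epsilon)$.

Since $Eg_t^2=\epsilon^2/\bar w_t$, we have $Ef^\gamma=\epsilon^2\lambda+O(\epsilon^4)$ and $\mathsf M(E[\tilde Xf^\gamma])=\epsilon^2\bar b+O(\epsilon^4)$. In the second identity, the $K\lambda$ term of $b_i$ averages to zero because $K\lambda$ is additive. Stability now yields the expansions of $\hat\pi$, $\hat\delta$ and $\hat g$.

*The projection.* Let $s_i=\{\mathsf R_i(\omega x)-a_i\mathsf R_i(E[\tau x])\}/\mathsf R_iw$. Then
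$$\hat\omega(x-s-r)=\omega x-\tau x(a+g)-\omega(s+r)+O_\prec(\nu^2).$$
By the definitions of $r$ and $s$, and by (B.2) and its transpose, this array has row and column means $O_\prec(\nu^2)$. The array $\hat\omega\,d'\hat X$ has zero row and column means. Lemma B.1 gives $d'\hat X=x-s-r+O_\prec(\nu^2)$. ∎

We next consider the indicator that would be computed if $\theta_0$, the time effects and $\tilde X$ were known. Let $\check a_i$ maximize $\sum_t\ell(Y_{it},\pi_{it}+a)$ over $|a|\le1$. Let $\check e,\check\omega,\check\tau$ be evaluated at $\pi_{it}+\check a_i$. For an array $v$ write $v^\dagger=v-\mathsf R_i(\check\omega v)/\mathsf R_i\check\omega$. Put
$$\check z_i=\sigma^{-1}\mathsf R_i(\check ex),\qquad \check D_i=\check z_i^2-\mathsf R_i(\check\omega x^{\dagger2}).$$
These variables are independent across $i$. The bound on $E\check D_i$ below is the familiar order of the information bias (DiCiccio et al., 1996).

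**Lemma B.4.** *We have $\check z_i=z_i+O_*(\sigma)$, $x^\dagger=x+O_*(\sigma)$ and $\check D_i=z_i^2-d'\mathcal I_id+O_*(\sigma)$. Moreover,*
$$E\check D_i=O(\sigma^2),\qquad E[\check z_i\check e_{it}]=\sigma E[\omega_{it}x_{it}]+O(\sigma^2).$$

*Proof.* Strong concavity gives $|\check a_i|\lesssim|\mathsf R_ie|$. So the constraint binds with probability $O(\sigma^k)$ for every $k$, and the first-order condition gives $\check a_i=a_i+O_*(\sigma^2)$. Since $\mathsf R_i(\omega x)$ is centered, Taylor's theorem yields $x^\dagger=x+O_*(\sigma)$ and
$$\check z_i=z_i+z_i^{(2)}+O_*(\sigma^2),\qquad z_i^{(2)}=\sigma^{-1}\{-a_i\mathsf R_i(\omega x)+\tfrac12a_i^2\mathsf R_i(E[\tau x])\},$$
$$\mathsf R_i(\check\omega x^{\dagger2})=\mathsf R_i(\omega x^2)-a_i\mathsf R_i(E[\tau x^2])+O_*(\sigma^2),\qquad \check e_{it}=e_{it}-\omega_{it}a_i+O_*(\sigma^2).$$
The scores are martingale differences, so $Ez_i^2=d'\mathcal I_id$, $E[z_ie_{it}]=\sigma E[\omega_{it}x_{it}]$ and $E[z_ia_i]=0$. By Lemma B.2(3), $E[z_iz_i^{(2)}]=O(\sigma^2)$, while $E[z_i^{(2)}e_{it}]$ and $E[z_ia_i\omega_{it}]$ are $O(\sigma^3)$. All claims follow. ∎

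**Lemma B.5.** *Suppose $A_{it}$ depends only on individual $i$, and $A_{it}=\sigma z_ih_{it}+O_*(\sigma^2)$ with $h$ local. Then $EA_{it}=O(\sigma^2)$ and $\epsilon\sum_iA_{it}^\circ=O_*(\sigma)$. For every centered local $\psi$,*
$$\epsilon\sum_{i,t}A_{it}\,\mathsf C_t\psi=O_p(\varsigma).$$

*Proof.* The first two claims follow from parts 3 and 1 of Lemma B.2. The last expression equals
$$\epsilon^3\sum_{j,t}\Big(\sum_iEA_{it}\Big)\psi_{jt}+\epsilon^3\sum_{i\ne j}U_{ij}+\epsilon^3\sum_iU_{ii},\qquad U_{ij}=\sum_tA_{it}^\circ\psi_{jt}.$$
The first sum is centered and has variance $O(\sigma^2)$. For $i\ne j$, $U_{ij}$ has mean zero given either individual, and $EU_{ij}^2=O(1)$ by Lemma B.2(4). So the second sum is $O_p(\epsilon)$. Finally,
$$U_{ii}=\sigma^{-1}z_i\,\mathsf R_i(E[h\psi])+O_*(1),$$
and the $z_i$ are independent and centered. The third sum is therefore $O_p(\epsilon^2/\sigma+\epsilon)$. ∎

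## Appendix C. Proofs

**Proof of Lemma 3.1.** By polarization it suffices to expand $d'\hat Dd$.

*Step 1: expansion of the individual indicator.* For an offset $v\in\mathbb R^T$, let
$$L_i(v)=\max_a\sum_t\ell(Y_{it},\pi_{it}+a+v_t).$$
On the event $\max_i|\check a_i|<1$, its derivatives at zero are
$$L_i'[u]=\sum_t\check e\,u,\qquad L_i''[u,v]=-\sum_t\check\omega\,u^\dagger v^\dagger,\qquad L_i'''[u,v,y]=\sum_t\check\tau\,u^\dagger v^\dagger y^\dagger .$$
For offsets with $\|v\|_\infty\le1$, the maximizing $a$ is within $1$ of $\check a_i$. The derivatives of orders two to four are then bounded by $CT$ times the product of the sup norms of their arguments.

In the notation of Lemma B.3,
$$d'\hat Z_i=\sigma L_i'(o_i)[x-\hat r],\qquad d'\hat{\mathcal I}_id=-\sigma^2L_i''(o_i)[x-\hat r,x-\hat r],$$
and $o,\hat r\prec\epsilon$. Put $\Delta_i=d'\hat Z_i-\check z_i$. Taylor's theorem gives
$$\Delta_i=\sigma^{-1}\mathsf R_i\big(-\check e\hat r-\check\omega x^\dagger o+\check\omega\hat r^\dagger o^\dagger+\tfrac12\check\tau x^\dagger o^{\dagger2}\big)+O_\prec(\epsilon^3/\sigma).$$
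By Lemma B.3 and (B.2), $o^\dagger=g+O_\prec(\nu^2)$ and $\hat r^\dagger=r+O_\prec(\nu^2)$. Applying Lemma B.2(2) to the quadratic terms, we get
$$\Delta_i=-\sigma^{-1}\mathsf R_i(\check e\hat r+\check\omega x^\dagger o)+\bar q_i+O_\prec(\epsilon\varsigma), \tag{C.1}$$
where $\bar q_i=\sigma^{-1}\mathsf R_i(E[\omega rg+\tfrac12\tau xg^2])=O(\epsilon^2/\sigma)$ is nonrandom.

Expanding $\hat{\mathcal I}_i$ to first order as well, we obtain
$$d'\hat D_id=\check D_i+\sum_tA_{it}o_{it}+\sum_tB_{it}\hat r_t+2\check z_i\bar q_i+\Delta_i^2+O_\prec(\epsilon\varsigma). \tag{C.2}$$
Here, with $1_t$ the $t$th coordinate vector,
$$A_{it}=-2\sigma\check z_i\check\omega_{it}x_{it}^\dagger+\sigma^2L_i'''[x,x,1_t],\qquad B_{it}=-2\sigma\check z_i\check e_{it}+2\sigma^2\check\omega_{it}x_{it}^\dagger .$$
The quantity $L_i'''[x,x,1_t]$, defined everywhere by the formula above, is bounded. We sum (C.2) over $i$ and multiply by $\epsilon$. The remainder becomes $O_\prec(\varsigma)$.

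*Step 2: the leading and linear terms.* By Lemma B.4 and independence,
$$\epsilon\sum_i\check D_i=\epsilon\sum_i(z_i^2-d'\mathcal I_id)+\epsilon\sum_iE\check D_i+O_p(\sigma),\qquad \epsilon\sum_i\check z_i\bar q_i=O_p(\varsigma).$$
Lemma B.5 applies to $A$, $A\tilde X$ and $B$. In particular, the contributions of $g_t$ and $r_t$ to the linear terms are $O_p(\varsigma)$.

By Lemma B.4, $EB_{it}=O(\sigma^3)$. Hence $\sum_t|\epsilon\sum_iB_{it}|\prec\sigma/\epsilon+1/\sigma$. Since $\hat r-r\prec\nu^2$, this difference contributes $O_\prec(\varsigma)$.

Similarly, $\sum_t|\epsilon\sum_iA_{it}|\prec1/\epsilon+1/\sigma$, and the same holds for $A\tilde X$. The differences $\hat\delta-\sigma^2\delta^\alpha$ and $\hat g_t-g_t-\sigma^2g_t^\alpha$ are $O_\prec(\epsilon\nu)$, so they also contribute $O_\prec(\varsigma)$. What remains of the linear terms is
$$\epsilon\sigma^2\sum_{i,t}E[A_{it}(\tilde X_{it}'\delta^\alpha+g_t^\alpha)]+O_p(\sigma).$$

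*Step 3: the square.* Removing the checks and the dagger in (C.1) costs $O_\prec(\epsilon)$. Insert Lemma B.3, and use (B.2) and Lemma B.2(2). This gives
$$\Delta_i=m_i-\sigma^{-1}\mathsf R_i(e(\hat r-r))+O_\prec(\epsilon), \tag{C.3}$$
where
$$m_i=\sigma m_i^\alpha+\sigma^{-1}\mathsf R_i\Big(E\big[-er-\omega xg+\omega rg+\tfrac12\tau xg^2-\epsilon^2\omega x(\tilde X'\delta^\gamma+g^\gamma)\big]\Big)$$
and $m_i^\alpha=-\mathsf R_i(E[\omega x(\tilde X'\delta^\alpha+g^\alpha)])$. By independence across individuals, up to $O(\epsilon^4)$,
$$E[e_{it}r_t]=\epsilon^2\Big(\frac{E[e\omega x]_{it}}{\bar w_t}-\frac{w_{it}Q_t}{\bar w_t^2}\Big),\qquad E[\omega_{it}x_{it}g_t]=\epsilon^2\frac{E[e\omega x]_{it}}{\bar w_t},$$
$$E[\omega_{it}r_tg_t]=\epsilon^2\frac{w_{it}(d'P_t-Q_t)}{\bar w_t^2},\qquad E[\tau_{it}x_{it}g_t^2]=\epsilon^2\frac{E[\tau x]_{it}}{\bar w_t}.$$
The terms in $Q_t$ cancel. Because $E[\omega x]$ has zero row sums, $g_t^\gamma$ may be replaced by $(K\lambda)_{it}$. Therefore
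$$m_i=\sigma m_i^\alpha+(\epsilon^2/\sigma)\,d'\mu_i+O(\epsilon^4/\sigma).$$
In particular, $m_i=O(\varsigma)$ and $\Delta_i\prec\varsigma$.

To bound the middle term of (C.3), view $e$ as an $n\times T$ matrix. The off-diagonal entries of $e'e$ are $O_\prec(\sqrt n)$, and those of $ee'$ are $O_\prec(\sqrt T)$. Gershgorin's theorem and (B.1) give $\|e\|_{\rm op}^2/(nT)\prec\min(\sigma,\epsilon)$. The mean square over $i$ of the middle term is thus
$$O_\prec\big(\min(\sigma,\epsilon)\,\nu^4/\sigma^2\big)=O_\prec(\epsilon^2).$$
By the Cauchy–Schwarz inequality,
$$\epsilon\sum_i\Delta_i^2=\frac{\sqrt n}{T}\cdot\frac1n\sum_i(m_i^\alpha)^2+\frac{T}{n^{3/2}}\,d'\Gamma d+O_\prec(\varsigma).$$
Collecting terms proves the lemma, with the bounded matrix $\kappa$ given by
$$d'\kappa d=\frac1n\sum_i\Big\{TE\check D_i+\sum_tE[A_{it}(\tilde X_{it}'\delta^\alpha+g_t^\alpha)]+(m_i^\alpha)^2\Big\}. \tag{C.4}$$
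∎

**Proof of Lemma 3.2.** For symmetric $A$, $\operatorname{var}(N_i'AN_i)=2\operatorname{tr}\{(A\mathcal I_i)^2\}$. This gives the eigenvalue bounds.

The preceding proof shows that $\hat D_i=Z_iZ_i'-\mathcal I_i+O_\prec(\varsigma)$. The leading terms are independent, centered and $O_*(1)$. By Lemma B.2(4), their average variance is $V+O(\sigma^2)$. Hence $\hat V=V+o_p(1)$.

By Lemma B.3, $\hat e,\hat\omega,\hat\tau,\hat X$ are within $O_\prec(\nu)$ of $e,\omega,\tau,\tilde X$. So $\hat\lambda-\hat\omega K\lambda$ is within $O_\prec(\nu)$ of a local array with mean $\lambda-wK\lambda$. Its row and column means are therefore $O_\prec(\nu)$, and Lemma B.1 gives $\hat K\hat\lambda-K\lambda\prec\nu$. Lemma B.2 then shows that $\hat b_i-b_i$, $\hat{\mathcal I}_i-\mathcal I_i$ and $\hat\Gamma-\Gamma$ are $O_\prec(\nu)$. Finally, $Tn^{-3/2}\nu\lesssim\varsigma^2$. ∎

**Proof of Theorem 3.1.** By Lyapunov's theorem,
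$$V^{-1/2}n^{-1/2}\sum_i\operatorname{vech}(Z_iZ_i'-\mathcal I_i)\overset d\to\mathrm N(0,I_q).$$
Parts 1, 2 and 4 follow from Lemmas 3.1 and 3.2, by passing to subsequences along which $V$ and the remaining mean shift converge. In part 3, $\sqrt n\operatorname{tr}\hat D\overset p\to\infty$, while $\hat V=O_p(1)$. ∎

**Proof of Theorem 4.1.** The critical value is $q_T+O(T)$, and $\mathcal W^d\le n$. This proves part 1.

For part 2, we construct a combination of the indicators that approximates the vector of ones. Notation introduced below is local to this proof. The norm $|\cdot|$ is Euclidean or Frobenius, and $\iota$ is the $T$-vector of ones. Let $F$ be the link, and put
$$k=\frac{F'}{F(1-F)},\qquad H=kF',\qquad J=H+\frac{(k')^2F(1-F)}{H},\qquad \xi_i=Y_i-F(\alpha_{i0})\iota .$$
The function $J$ is continuous and positive. We have $\ell'=k(y-F)$ and $-\ell''=H-k'(y-F)$.

*Step 1: the indicator at a constant index.* For $o\in\mathbb R^T$, let $s$ and $\omega$ be the vectors of $\ell'$ and $-\ell''$ at the maximizer over $a$ of $\sum_t\ell(Y_{it},a+o_t)$. The time block of the indicator is, up to scale,
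$$D_i(o)=ss'-\operatorname{diag}(\omega)+\omega\omega'/\iota'\omega .$$
It is evaluated at $o_i$, the time-demeaned version of $X_i\hat\theta+\hat\gamma$. Since $D_i(o)\iota=0$, the vector $(\operatorname{tr}AD_i(o_i))_i$ lies in the span of the indicators for every symmetric $A$.

At $o=0$ the maximizer is $a_i=F^{-1}(\bar Y_i)$, and $|s|^2=\iota'\omega=TH(a_i)$. Let $\mathcal H$ be the space of symmetric matrices with zero diagonal and zero row sums. Its dimension is $m=T(T-3)/2=q_T-O(T)$. Direct calculation gives
$$\operatorname{tr}D_i(0)=J(a_i),\qquad \operatorname{tr}AD_i(0)=\Big(k^2+\frac{(k')^2}{TH}\Big)(a_i)\;\xi_i'A\xi_i\quad(A\in\mathcal H). \tag{C.5}$$

*Step 2: the fitted index is nearly constant.* Call $i$ *good* if $|\bar Y_i-F(\alpha_{i0})|\le T^{-1/4}$. By Hoeffding's inequality, the expected share of other individuals is at most $2e^{-2\sqrt T}$.

Put $N^2=T|\theta|^2+|\gamma|^2$. The profile likelihood is concave. On $\{N\le1\}$, the weights $\omega$ of good individuals are bounded below. Let $S(\theta,\gamma)$ be the total within-individual sum of squares of $X_i\theta+\gamma$. By Assumption A.3, $S\ge cnT|\theta|^2$. Also $S\ge n|\gamma|^2/2-CnT|\theta|^2$. So $S\ge cnN^2$, and individuals who are not good account for only $o_p(n)N^2$ of it. With probability tending to one, the curvature on $\{N\le1\}$ is therefore at least $cn$ in the norm $N$.

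At $o=0$, each vector $s$ is exchangeable, sums to zero and has $|s|^2\le CT$. It therefore has mean zero and variance at most $CI_T$. The gradient at the origin thus has dual norm $O_p(\sqrt{nT})$. Concavity gives $\hat N=O_p(\sqrt{T/n})=o_p(1)$, and $\max_i|o_i|\le C\hat N$.

The matrix $\sum_i\xi_i\xi_i'$ has mean at most $nI_T$, and its fluctuation has Frobenius norm $O_p(T\sqrt n)=O_p(n)$. Its operator norm is thus $O_p(n)$. Treating the $\hat\gamma$ and $\hat\theta$ parts of $o_i$ separately, we get $n^{-1}\sum_i(\xi_i'o_i)^2=O_p(\hat N^2)$.

*Step 3: perturbation of (C.5).* Let $i$ be good, $\iota'o=0$ and $|o|\le1$. Write the maximizer as $a_i+\Delta$. The mean value theorem gives $|\Delta|\le C|o|/\sqrt T$, so $s$ and $\omega$ move by at most $C|o|$. Consequently $\omega\omega'/\iota'\omega$ moves by at most $C|o|$ in nuclear norm.

Any function $f$ on $\{0,1\}$ satisfies $\sum_tf(Y_{it})o_t=(f(1)-f(0))\,\xi_i'o$. Expanding the first-order condition therefore gives $T|\Delta|\le C(|\xi_i'o|+|o|^2)$. The same bound then holds for the change in $\sum_t\{(\ell')^2+\ell''\}$. It follows that
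$$|\operatorname{tr}\{D_i(o)-D_i(0)\}|\le C(|\xi_i'o|+|o|),$$
$$|\operatorname{tr}A\{D_i(o)-D_i(0)\}|\le C|o|\,(|A\xi_i|+|A|)\qquad(A\in\mathcal H).$$

For any individual whose outcome changes, $|a_i|\le C\log T$. Also $|\ell'(y,\pi)|\le C(1+|\pi|)$ and $0<-\ell''\le1$. So $D_i(o)$ has nuclear norm $O(T^2)$, and individuals who are not good are negligible in mean square.

Let $\varphi_i$ be the projection of $k(\alpha_{i0})^2\xi_i\xi_i'$ on $\mathcal H$, and put $\Phi A=(\langle\varphi_i,A\rangle)_i$. We conclude that
$$\sum_i\big\{\operatorname{tr}[(bI_T+A)D_i(o_i)]-bJ(\alpha_{i0})-\langle\varphi_i,A\rangle\big\}^2=o_p(n) \tag{C.6}$$
for every constant $b$ and every random $A\in\mathcal H$ with $|A|=O_p(1)$ and $|\Phi A|^2=O_p(n)$.

*Step 4: a ridge regression.* Choose constants $0<J_-\le J(\alpha_{i0})\le J_+$, and set $b=2/(J_-+J_+)$. Then $u_i=1-bJ(\alpha_{i0})$ satisfies
$$|u_i|\le\varrho:=\frac{J_+-J_-}{J_++J_-}<1.$$
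Fix $\zeta>0$, and let
$$G=(\Phi'\Phi+\zeta nI)^{-1},\qquad A=G\Phi'u,\qquad M=I_n-\Phi G\Phi'.$$
Then $|A|^2\le1/\zeta$, $|\Phi A|^2\le n$ and $0\preceq M\preceq I_n$. Since $n-\mathcal W^d$ is a minimal residual sum of squares, (C.6) gives
$$n-\mathcal W^d\le|Mu|^2+o_p(n)\le u'Mu+o_p(n). \tag{C.7}$$

We evaluate $u'Mu$ by the leave-one-out method of random matrix theory (see Bai and Zhou, 2008, and, for tensor features, Bryson, Vershynin and Zhao, 2021). The $\varphi_i$ are independent and centered, with variance $v_iI$ and $v_-\le v_i\le C$ for some $v_->0$. They satisfy $E\langle\varphi_i,B\rangle^4\le C|B|^4$. For a symmetric operator $\mathcal K$ on $\mathcal H$,
$$\operatorname{var}\langle\varphi_i,\mathcal K\varphi_i\rangle\le CT^3\|\mathcal K\|_{\rm op}^2. \tag{C.8}$$
Indeed, resampling $Y_{it}$ changes only row and column $t$ of $\xi_i\xi_i'$. The quadratic form then moves by at most $C\sqrt T|(\mathcal K\varphi_i)_{t\cdot}|+CT\|\mathcal K\|_{\rm op}$. The Efron–Stein inequality gives (C.8).

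Let $G_j$ and $A_j$ be computed without individual $j$. Put $h_j=(1+\langle\varphi_j,G_j\varphi_j\rangle)^{-1}$ and $y_j=\langle\varphi_j,A_j\rangle$. The Sherman–Morrison formula gives
$$M_{jj}=h_j,\qquad (Mu)_j=h_j(u_j-y_j).$$
It also shows that deleting $j$ changes $u'Mu$ by $h_j(u_j-y_j)^2$ and changes $\operatorname{tr}G$ by at most $1/(\zeta n)$. By the Efron–Stein inequality, $\operatorname{var}(u'Mu)=O(n)$ and $\operatorname{var}(\operatorname{tr}G)\to0$.

Let $\bar g=E\operatorname{tr}G$. By (C.8), $h_j-(1+v_j\bar g)^{-1}\to0$ in $L^2$, uniformly in $j$. Since $Ey_j=0$ and $Ey_j^2=O(1)$, we get $E[h_jy_j]\to0$. Hence
$$E[u'Mu]=\sum_ju_j^2Eh_j+o(n)\le\varrho^2E\operatorname{tr}M+o(n)=\varrho^2(n-m+\zeta n\bar g)+o(n).$$
Moreover, $\sum_j(1-h_j)=\operatorname{tr}(I_n-M)\le m$, so
$$\frac{v_-\bar g}{1+v_-\bar g}\le\frac mn+o(1).$$
As $\limsup m/n<1$, it follows that $\limsup\bar g\le C_0$, with $C_0$ independent of $\zeta$. Inserting these bounds in (C.7) gives
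$$\mathcal W^d-q_T\ge(1-\varrho^2)(n-q_T)-C_0\zeta n-o_p(n).$$
Since $\liminf(n-q_T)/n>0$, choosing $\zeta$ small completes the proof. ∎

## Appendix D. Example: logit with an alternating regressor

Take the logit model with $X_{it}=(-1)^{i+t}$ and $\gamma_{t0}=0$. Let $T$ be even and $n$ a multiple of four.

*The lower boundary.* Let $\theta_0=0$ and $\alpha_{i0}=0$. Then $\omega=1/4$, $\tau=0$ and $\tilde X=X$. Hence $\delta^\alpha$, $g^\alpha$ and $\Gamma$ vanish, and (C.4) reduces to $\kappa=TE\check D_i$. Outside an event of exponentially small probability,
$$\check D_i=T^{-1}\Big(\sum_tX_{it}Y_{it}\Big)^2-\bar Y_i(1-\bar Y_i).$$
The right side has mean $1/(4T)$. Thus $\kappa\to1/4$ and $V=1/8$. If $n/T^2\to\rho\in(0,\infty)$, then $\mathcal W\overset d\to\chi_1^2(\rho/2)$.

*The upper boundary.* Let $\theta_0=\log3$. Let $\alpha_{i0}=0$ for $i\le n/2$ and $\alpha_{i0}=\log3$ otherwise. Write $F_i^\pm=F(\alpha_{i0}\pm\theta_0)$ and $w_i^\pm=F_i^\pm(1-F_i^\pm)$.

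In every period, half of each group has each sign of $X_{it}$. So $\bar w_t=\bar w$ is constant, and $K(wX)$ and $K\lambda$ do not depend on $t$. One finds
$$\mathcal I_i=\frac{2w_i^+w_i^-}{w_i^++w_i^-},\qquad w_{it}\tilde X_{it}=\mathcal I_iX_{it}.$$
Since $\tau=-w(1-2F)$ and $E[e\omega\tilde X]=0$,
$$\mathcal I_i^{-1}b_i=\frac{F_i^+-F_i^-}{2\bar w}.$$
The numerator is $1/2$ in the first group and $2/5$ in the second. By (2.1), $\Gamma$ is a positive constant. If $T^2/n^3\to\rho'\in(0,\infty)$, then $\mathcal W\overset d\to\chi_1^2(\rho'\Gamma^2/V)$, whereas $\mathcal W^c\overset d\to\chi_1^2$.

## References

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18, 425–442.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2, 107–144.

Bryson, J., Vershynin, R. and Zhao, H. (2021). Marchenko–Pastur law with relaxed independence conditions. *Random Matrices: Theory and Applications* 10, 2150040.

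Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Chesher, A. and Spady, R. (1991). Asymptotic expansions of the information matrix test statistic. *Econometrica* 59, 787–815.

DiCiccio, T. J., Martin, M. A., Stern, S. E. and Young, G. A. (1996). Information bias and adjusted profile likelihoods. *Journal of the Royal Statistical Society B* 58, 189–203.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192, 291–312.

Juodis, A. and Reese, S. (2022). The incidental parameters problem in testing for remaining cross-section correlation. *Journal of Business & Economic Statistics* 40, 1191–1203.

McCullagh, P. and Nelder, J. A. (1989). *Generalized Linear Models*, 2nd edn. Chapman and Hall.

Schumann, M. (2026). The panel information matrix test. arXiv:2610.12350.

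White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.
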